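# SUP-NORM GAUSSIAN APPROXIMATION OF THE EMPIRICAL PROCESS INDEXED BY FUNCTIONS AND THE BALANCING OF SIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $d_n$ be the combinatorial discrepancy, on $n$ points, of a countable and uniformly bounded class of functions. The empirical process indexed by the class can be approximated in sup-norm by Gaussian processes, uniformly in the underlying distribution, if and only if $d_n=o(n^{1/2})$. The class need not be Donsker. If $d_n$ has the order of a regularly varying sequence with index in $(0,1)$, then the least mean error for the worst distribution has the exact order $n^{-1/2}d_n$, with no logarithmic factor. Consequences are the rate $n^{-1/(2v)}$ for Vapnik–Červonenkis classes with shatter exponent $v>1$, which is sharp for half-spaces, and an approximation for unbounded classes.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random elements of a measurable space with common distribution $P$, and let $\mathscr F$ be a countable class of integrable functions. We write

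$$S_n(f):=\sum_{i=1}^n\Big(f(X_i)-\int f\,dP\Big),\qquad \alpha_n(f):=n^{-1/2}S_n(f),\qquad f\in\mathscr F,$$

for the *empirical process*. For square integrable functions, $B_P$ denotes the *Brownian bridge*, the centred Gaussian process with the covariance of $\alpha_n$. Put $\|x\|:=\sup_{f\in\mathscr F}|x(f)|$. For two processes indexed by $\mathscr F$, or for their laws, put

$$W(Y,Y'):=\inf E\|Y-Y'\|,$$

the infimum being over all joint constructions.

The starting point of Csörgő, Csörgő, Horváth and Mason [9] is the following result of [8].

**THEOREM A.** *Let $P$ be uniform on $(0,1)$. Let $\mathscr L$ be a class of differences $l=l_1-l_2$ of nondecreasing left continuous functions, and put $F=\sup_{\mathscr L}(|l_1|+|l_2|)$. Suppose that $F(s)+F(1-s)=o(s^{-1/2}L(s))$ as $s\downarrow0$, with $L$ positive, nonincreasing and slowly varying. Then there is a construction with Brownian bridges $B_n$ such that*

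$$\sup_{l\in\mathscr L}\Big|\alpha_n(l)-\int_{1/n}^{1-1/n}l\,dB_n\Big|=o_P(L(1/n)).$$

No limit process is involved here. An entropy condition is added in [9] only afterwards, in order to obtain one. Thus closeness to a Gaussian process is a property separate from weak convergence. One may ask which classes have it, and how small the error can be.

Weak convergence uniformly in $P$ was characterized by Giné and Zinn [11]. The known approximation rates are of two kinds.

- The dyadic method of Komlós, Major and Tusnády [12] applies to regular distributions on a cube of $\mathbb R^v$, $v\ge2$, and to Vapnik–Červonenkis classes with regular boundaries. It gives $n^{-1/(2v)}(\log n)^{3/2}$ (Massart [14]) and $n^{-1/(2v)}(\log n)^{1/2}$ (Rio [18]). Beck [4] obtained the lower bound $n^{-1/(2v)}$ for balls from the theory of irregularities of distribution.
- For general classes and distributions one discretizes the class and applies a finite-dimensional coupling. See Berthet and Mason [5] and, for recent work, Cattaneo, Masini and Underwood [6]. The resulting rates are in general not optimal.

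Our answer is in terms of the *discrepancy*

$$d_n:=\max_{k\le n}\ \sup_{x_1,\ldots,x_k}\ \min_{\varepsilon_i=\pm1}\ \sup_{f\in\mathscr F}\Big|\sum_{i=1}^k\varepsilon_if(x_i)\Big| .$$

For monotone functions on the line, alternating signs keep these sums within twice the largest value of $|f(x_i)|$. It turns out that the possibility of such balancing is what matters.

The aim of this paper is to show, for bounded classes and the worst $P$, that Gaussian approximation is possible exactly when $d_n=o(n^{1/2})$ (cf. Theorem 2.1). At regularly varying rates of index in $(0,1)$, the best error in approximating $S_n$ is $d_n$, up to constant factors (cf. Theorem 2.2). These results are then applied to Vapnik–Červonenkis classes, to unbounded classes as in Theorem A, and to a class which is not pregaussian.

## 2. Sup-norm approximation of the general empirical process indexed by functions

Let $g_1,g_2,\ldots$ be independent standard normal variables, independent of the observations, and put

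$$Z_i(f):=f(X_{2i-1})-f(X_{2i}),\qquad G_n:=2^{-1/2}\sum_{i=1}^ng_iZ_i .$$

The conditional law $\gamma_n$ of $G_n$ given the observations is Gaussian. In $W(S_n,\gamma_n)$ the law of $S_n$ is always the unconditional one.

In this section $|f|\le1$ for all $f\in\mathscr F$. Define

$$\Delta_n:=\sup_P\inf_GW(S_n,G),\qquad \Delta_n^*:=\sup_PE\,W(S_n,\gamma_n),\qquad \Delta_n^B:=\sup_PW(S_n,n^{1/2}B_P),$$

where $G$ runs over all Gaussian processes on $\mathscr F$, with any mean and covariance. Clearly $\Delta_n\le\min(\Delta_n^*,\Delta_n^B)$.

**THEOREM 2.1.** *For a countable class of functions bounded by $1$ the following are equivalent:*

(i) $d_n=o(n^{1/2})$;

(ii) $\Delta_n^*=o(n^{1/2})$;

(iii) *for every $\delta>0$ there is an $n_0$ such that, for $n\ge n_0$ and every $P$, some Gaussian process $G$ can be constructed jointly with $\alpha_n$ so that $\Pr\{\|\alpha_n-G\|>\delta\}\le\delta$.*

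**THEOREM 2.2.** *Let $\mathscr F$ be as above, and let $\varphi>0$ be regularly varying at infinity with index $b\in(0,1)$. Each of the relations*

$$u_n=O(\varphi(n)),\qquad u_n=o(\varphi(n)),\qquad u_n\asymp\varphi(n)$$

*holds for all three sequences $u=d,\Delta,\Delta^*$ as soon as it holds for one of them. If $b<1/2$, then $\Delta^B$ may be added to the list.*

*Remark 2.1.* For a particular $P$ the approximation may be better than for the worst one. The index $b=0$ is excluded, so the logarithm in the theorem of [12] is outside the scope of Theorem 2.2.

Both theorems follow from inequalities that hold with no regularity assumption on $d_n$. Fix $0<a<1$, write $\hat u_n:=\max_{k\le n}(n/k)^au_k$ for any sequence $u$, and let

$$\ell_k:=\sup_{x_1,\ldots,x_k}\ \min_{\sum|c_i|=k}\ \sup_{f\in\mathscr F}\Big|\sum_{i=1}^kc_if(x_i)\Big| .$$

**THEOREM 2.3.** *For a countable class of functions bounded by $1$, with $C$ depending only on $a$,*

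$$\Delta_n^*\le C\sum_{j\ge0}2^{-j}\hat d_{2^jn},\qquad \Delta_n^B\le C\sum_{j\ge0}2^{-j/2}\hat d_{2^jn},\tag{2.1}$$

$$\ell_n\le d_n\le C\hat\ell_n .\tag{2.2}$$

*Moreover, suppose that for every $P$ there is a construction with a Gaussian $G$ and $\Pr\{\|S_n-G\|>t\}\le1/40$. Then $\ell_k\le48t$ for $2\le k\le n$. In particular,*

$$\ell_k\le1920\,\Delta_n,\qquad 2\le k\le n.\tag{2.3}$$

*Proof of Theorems 2.1 and 2.2.* Take $a=b/2$. If $u_n=O(\varphi(n))$, then Potter's bounds give, for $0<\delta<1$,

$$\hat u_n\le\delta^{-a}\max_{\delta n\le k\le n}u_k+C'\delta^{b/4}\varphi(n),\tag{2.4}$$

with $C'$ independent of $\delta$ and $n$. Hence the relations $O(\varphi)$ and $o(\varphi)$ pass from $u$ to $\hat u$. The series $\sum_j2^{-j}\varphi(2^jn)/\varphi(n)$ converges uniformly in $n$ and is bounded. The same holds with $2^{-j/2}$ when $b<1/2$. The assertions on $O$ and $o$ now follow from (2.1)–(2.3) and $\ell_1\le1$.

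Let $d_n\asymp\varphi(n)$. By (2.2), $\hat\ell_n\asymp\varphi(n)$. By (2.4) with a small $\delta$, some $k\in[\delta n,n]$ has $\ell_k\ge c\varphi(n)$. So (2.3) gives $\Delta_n\ge c'\varphi(n)$ for large $n$.

Conversely, let one of the errors be $\asymp\varphi(n)$, so that $d_n=O(\varphi(n))$. Discarding the tail of the series in (2.1), we get $\hat d_{2^Jn}\ge c\varphi(n)$ for a fixed $J$ and large $n$. Now (2.4) and the monotonicity of $d$ give $d_n\ge c'\varphi(n)$. This proves Theorem 2.2.

With $\varphi(n)=n^{1/2}$ we obtain (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is Markov's inequality. If (iii) holds, then $\ell_n=o(n^{1/2})$ by the last part of Theorem 2.3, and (i) follows from (2.2) and (2.4). ∎

*Remark 2.2.* Theorem 2.3 is proved in Sections 3–5, the main step being Proposition 4.1. Several ingredients have a history.

- Random walks kept inside a convex body, and projections of a Gaussian vector onto it, were used to construct signs by Lovett and Meka [13] and Rothvoss [19].
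- Martingale couplings in the central limit theorem appear in Eldan, Mikulincer and Zhai [10], and Stein kernels in strong approximation in Chatterjee [7].
- The trace of the resolvent is the barrier of Batson, Spielman and Srivastava [3]. Reis and Rothvoss [17] combine barriers with Gaussian steps.
- Lemma 3.2 is the partial colouring method of Beck and Spencer. Discrepancy is related to shattering and chaining in Mendelson [16].

## 3. Balanced seminorms

In Sections 3–5, $C$ denotes constants depending only on $a$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, $g$ for a standard normal vector and $\varepsilon$ for a vector of independent random signs.

For a seminorm $N$ on $\mathbb R^m$ let $K=\{N\le1\}$ and $T=K^\circ$, so that $N(x)=\max_{u\in T}\langle u,x\rangle$. For $I\subset\{1,\ldots,m\}$ let $N_I$ be the restriction of $N$ to $\mathbb R^I$. Its dual ball is the projection $T_I$ of $T$.

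Call $N$ *$D$-balanced* if for every $I\ne\emptyset$ there is a $c\in\mathbb R^I$ with $\sum|c_i|=|I|$ and $N(c)\le D|I|^a$. Call $N$ *$D$-small* if

$$\log\mathcal N(T_I,r)\le|I|\big(D|I|^{a-1/2}/r\big)^{1+a}\qquad\text{for all }I\neq\emptyset,\ r>0,\tag{3.1}$$

where $\mathcal N(\cdot,r)$ is the least number of Euclidean balls of radius $r$ in a cover. Both properties pass to restrictions.

**LEMMA 3.1.** *If $N\le N'+N''$, where $N'$ and $N''$ are $D$-balanced, then $N$ is $CD$-small.*

*Proof.* As $T\subset T'+T''$, it is enough to treat a $D$-balanced $N$ and the full set of indices.

A set $A\subset\mathbb R^m$ is said to *$t$-shatter* $I$ if, for some levels $h_i$, each subset of $I$ has an $x\in A$ with $x_i\ge h_i+t$ on that subset and $x_i\le h_i$ on the rest of $I$. Theorem 4.4 of Rudelson and Vershynin [20] implies the following, with absolute constants $c_0,C_0>0$. A set $A\subset[-1,1]^m$ can be covered by $\exp(C_0v\log^2(4m/v))$ cubes of half-side $1/2$, where $v$ is the largest size of a set that $A$ $c_0$-shatters. For $v=0$ one cube suffices.

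If $T$ $t$-shatters $I$, two complementary subsets show that $t\sum|c_i|\le2N(c)$ for all $c\in\mathbb R^I$. Hence $|I|\le(2D/t)^{1/(1-a)}$. Also $v\log^2(4m/v)\le Cm^{a^2}v^{1-a^2}$ for $v\le m$. Therefore the part of $T$ in any cube of half-side $s$ can be covered by

$$\exp\big(Cm^{a^2}(D/s)^{1+a}\big)$$

cubes of half-side $s/2$. Multiplying these bounds over the scales $2s,4s,\ldots$, we cover all of $T$ by a number of the same form of cubes of half-side $s$. Take $s=rm^{-1/2}$. ∎

**LEMMA 3.2.** *If $N$ is $D$-small, then $N(c)\le CDm^a$ for some $c\in\{-1,1\}^m$.*

*Proof.* We use the duality theorem of Artstein, Milman and Szarek [2], in the span of $T$. It says that the Euclidean unit ball can be covered by $\mathcal N(T,c_1t)^{C_1}$ translates of $tK$, with absolute constants $c_1,C_1$. By (3.1), the set $\{-1,1\}^m$ is therefore covered by at most $e^{m/10}$ translates of $CDm^aK$.

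A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So some translate contains two sign vectors differing in more than $m/4$ places. Half their difference belongs to $CDm^aK$ and has entries $0,\pm1$. Repeat the argument on its zero coordinates, and add up the resulting geometric series. ∎

**LEMMA 3.3.** *Let $N$ be $m^{-a}$-small, and put $\beta=2(1+a)/(1-a)$. Then*

$$E\operatorname{dist}(g,RK)^2\le CmR^{-\beta},\qquad R>0,$$

*the distance being Euclidean.*

*Proof.* Let $h_K$ be the support function of $K$. We have

$$\operatorname{dist}(x,RK)=\sup_{|v|\le1}\big(\langle v,x\rangle-Rh_K(v)\big)\le\sup_{u\in T\setminus\{0\}}\frac{(\langle u,x\rangle-R)_+}{|u|},$$

as is seen by putting $u=v/h_K(v)$. Let $Y_\rho=\sup\{\langle u,g\rangle:u\in T,\ |u|\le\rho m^{-1/2}\}$ and $\kappa=(1-a)/2$. Dudley's entropy bound and (3.1) give $EY_\rho\le C\rho^\kappa$. Since moments of Gaussian seminorms are equivalent, $EY_\rho^p\le C\rho^{p\kappa}$ for $p=2$ and $p=3/\kappa$.

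With $\rho_j=2^jR^{1/\kappa}$,

$$\operatorname{dist}(g,RK)^2\le4m\sum_{j\in\mathbb Z}\rho_j^{-2}(Y_{\rho_j}-R)_+^2 .$$

Use $(Y-R)_+^2\le R^{2-p}Y^p$, with $p=2$ for $j\ge0$ and $p=3/\kappa$ for $j<0$. The expectation is then at most $CmR^{2-2/\kappa}=CmR^{-\beta}$. ∎

## 4. Comparison of Gaussian vectors

Call $\Phi:\mathbb R^m\to\mathbb R$ *admissible* if $|\Phi(x)-\Phi(y)|\le N(x-y)$, and write $Q_t\Phi(x)=E\Phi(x+t^{1/2}g)$. For admissible $\Phi$ and $t>0$ we have $\nabla Q_t\Phi\in T$. Put

$$W_N(Y,Y'):=\sup_\Phi\,\big(E\Phi(Y)-E\Phi(Y')\big),\qquad N^\#(\eta):=\sup_\Phi\sum_i\eta_i\,\partial_i^2Q_1\Phi(0),\qquad\sigma(N):=EN^\#(g),$$

the suprema being over admissible functions. Then $N^\#$ is a finite seminorm. It controls the effect of changing the variances of a Gaussian vector, as we now record.

The function $y\mapsto t^{-1/2}\Phi(x+t^{1/2}y)$ is admissible along with $\Phi$. Hence

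$$\Big|\sum_i\eta_i\,\partial_i^2Q_t\Phi(x)\Big|\le t^{-1/2}N^\#(\eta).\tag{4.1}$$

Integrating first over the coordinates outside $I$ gives

$$N^\#(\eta)\le N_I^\#(\eta),\qquad\eta\in\mathbb R^I.\tag{4.2}$$

If the $\zeta_i$ are independent and centred, with $|\zeta_i|\le A$, then symmetrization and the contraction principle give

$$EN^\#(\zeta)\le3A\,\sigma(N).\tag{4.3}$$

Finally, for a vector of variances $v$ and a number $s>0$,

$$W_N(v^{1/2}\circ g,\ s^{1/2}g)\le s^{-1/2}N^\#(v-s\mathbf 1).\tag{4.4}$$

Indeed, the derivative of $t\mapsto EQ_{(1-t)s}\Phi((tv)^{1/2}\circ g)$ is $\frac12\sum_i(v_i-s)E\,\partial_i^2Q_{(1-t)s}\Phi((tv)^{1/2}\circ g)$. Apply (4.1) and integrate over $0<t<1$.

**PROPOSITION 4.1.** *If $N$ is $D$-small, then $\sigma(N)\le CDm^a$.*

*Proof.* Let $M$ be the maximum of $\sigma(N_I)/(D|I|^a)$ over $I\ne\emptyset$. It is finite, and we must show $M\le C$. After restricting and rescaling $N$, we may assume that the maximum is attained at the full index set and that $Dm^a=1$. Thus $\sigma(N)=M$.

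For $\chi\in[0,1]^m$ write $\chi=\int_0^11_{\{\chi>\theta\}}\,d\theta$. By (4.2) and Jensen's inequality,

$$EN^\#(\chi\circ g)\le M\Big(m^{-1}\sum_i\chi_i\Big)^a.\tag{4.5}$$

*Step 1. A martingale of bounded norm whose covariance has few small eigenvalues.* Let $p_R$ be the Euclidean projection onto $RK$. It is odd and is the gradient of a convex function. Its derivative is almost everywhere a symmetric matrix between $0$ and the identity $\mathrm{Id}$, and equals $\mathrm{Id}$ near the origin.

Let $w$ be a standard Brownian motion in $\mathbb R^m$, and let $\Gamma_t^R$ be the derivative of $Q_{1-t}p_R$ at $w_t$. For $t<1$ this matrix is positive definite and at most $\mathrm{Id}$. Moreover,

$$\int_0^t\Gamma^R_s\,dw_s=Q_{1-t}p_R(w_t)\in RK,\qquad E\int_0^1\|\mathrm{Id}-\Gamma_t^R\|_{HS}^2\,dt=E\operatorname{dist}(g,RK)^2,$$

where the second identity is Itô's isometry for $w_1-p_R(w_1)$.

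Put $q=2+a$, so that $2<q<\beta$, and define

$$R_l=2^{ql/\beta},\qquad\Gamma_t=\sum_{l\ge1}2^{1-l}\Gamma_t^{R_l},\qquad V_t=\int_0^t\Gamma_s\,dw_s .$$

Then

$$N(V_{1/2})\le\sum_{l\ge1}2^{1-l}R_l\le C.\tag{4.6}$$

For a positive definite $\Gamma$ and $l\ge1$, let $J_l$ be its spectral projection for $[0,2^{-l})$. Let $J_0=\mathrm{Id}$, and let $r_l(\Gamma)$ be the rank of $J_l$. Only finitely many $J_l$ are nonzero.

For $l\ge1$ we have $\Gamma_t\ge2^{1-l}\Gamma_t^{R_l}$. So $r_l(\Gamma_t)$ is at most the number of eigenvalues of $\Gamma_t^{R_l}$ below $1/2$, and hence at most $4\|\mathrm{Id}-\Gamma_t^{R_l}\|_{HS}^2$. By Lemma 3.3, and trivially for $l=0$,

$$E\int_0^{1/2}r_l(\Gamma_t)\,dt\le Cm2^{-ql},\qquad l\ge0.\tag{4.7}$$

*Step 2. Changes of variance that this martingale can absorb.* Let $\Lambda\ge1$, to be chosen at the end, and put $\tau_l=\Lambda2^{-l}(l+1)^{-2}/8$. Define

$$\mathcal Z(\Gamma):=\{z\in\mathbb R^m:\ \|J_l\operatorname{diag}(z)J_l\|_{op}\le2\tau_l\ \text{ for all }l\ge0\},$$

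a compact convex neighbourhood of $0$. Put $\delta(\eta,\Gamma):=\min_{z\in\mathcal Z(\Gamma)}N^\#(\eta-z)$. We claim that for every fixed $\eta\in\mathbb R^m$,

$$N^\#(\eta)\le C\Lambda+3\,E\int_0^{1/2}\delta(\eta,\Gamma_t)\,dt.\tag{4.8}$$

Let $z\in\mathcal Z(\Gamma)$, and put $\Pi_l=J_l-J_{l+1}$ and $M_l=\Pi_l\operatorname{diag}(z)(\frac12\Pi_l+J_{l+1})$. Then

$$M_l+M_l^{\top}=J_l\operatorname{diag}(z)J_l-J_{l+1}\operatorname{diag}(z)J_{l+1},\qquad\|M_l\|_{op}\le2\tau_l .$$

Also $\Gamma\ge2^{-l-1}$ on the range of $\Pi_l$. Thus $O=\Lambda^{-1}\Gamma^{-1}\sum_lM_l$ satisfies

$$\operatorname{diag}(z)=\Lambda(\Gamma O+O^\top\Gamma),\qquad\|O\|_{op}\le\tfrac12\sum_{l\ge0}(l+1)^{-2}\le1.\tag{4.9}$$

Fix $\theta>0$ and an enumeration of the rational points of $\mathbb R^m$. Let $z_t$ be the first of them that lies in $\mathcal Z(\Gamma_t)$ and has $N^\#(\eta-z_t)\le\delta(\eta,\Gamma_t)+\theta$. Let $O_t$ be the corresponding matrix in (4.9). It is a Borel function of $\Gamma_t$. With a Brownian motion $w'$ independent of $w$, put

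$$\xi_t=\int_0^tO_s^\top\,dw_s+\int_0^t(\mathrm{Id}-O_s^\top O_s)^{1/2}\,dw'_s .$$

By Lévy's theorem $\xi$ is a standard Brownian motion.

For admissible $\Phi$, the processes $Y_t=\nabla Q_{1-t}\Phi(\xi_t)\in T$ and $H_t=\nabla^2Q_{1-t}\Phi(\xi_t)$ are bounded martingales on $[0,1/2]$, and $dY_t=H_t\,d\xi_t$. Since $H_t$ is symmetric, (4.9) and (4.6) give

$$E\int_0^{1/2}\operatorname{tr}(H_t\operatorname{diag}z_t)\,dt=2\Lambda\,E\int_0^{1/2}\operatorname{tr}(H_tO_t^\top\Gamma_t)\,dt=2\Lambda\,E\langle Y_{1/2},V_{1/2}\rangle\le C\Lambda .$$

By (4.1), $\operatorname{tr}(H_t\operatorname{diag}(\eta-z_t))\le2^{1/2}N^\#(\eta-z_t)$. Finally,

$$\operatorname{tr}(H_0\operatorname{diag}\eta)=2E\int_0^{1/2}\operatorname{tr}(H_t\operatorname{diag}\eta)\,dt .$$

Take the supremum over $\Phi$ and let $\theta\downarrow0$. This proves (4.8). Note that the law of $\Gamma_t$ does not depend on $\eta$.

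*Step 3. A Gaussian vector is close to $\mathcal Z(\Gamma)$.* We claim that for every fixed positive definite $\Gamma$,

$$E\,\delta(g,\Gamma)\le2M\Big(\frac2m\sum_{l\ge0}\frac{r_l(\Gamma)}{\tau_l^2}\Big)^a.\tag{4.10}$$

We let a Brownian motion run and slow down those coordinates which threaten to take it out of $\mathcal Z(\Gamma)$. Consider the domain of pairs $(s,z)$ with $0\le s\le1$ and $\|J_l\operatorname{diag}(z)J_l\|_{op}<(1+s)\tau_l$ for all $l$. For $J_l\ne0$ let $u_{li}=J_le_i$, where $e_i$ is the $i$th unit vector. On the range of $J_l$ define the positive operators

$$A_l^\pm(s,z)=\Big((1+s)\tau_l\mp\sum_iz_iu_{li}u_{li}^\top\Big)^{-1}.$$

Put

$$\chi_i(s,z)=\min\Big(1,\ \sum_{l,\pm}\tau_l^{-1}\langle A_l^\pm u_{li},u_{li}\rangle\Big).$$

These functions are locally Lipschitz. Let $\eta_s$ be a standard Brownian motion in $\mathbb R^m$, and solve

$$dz_s=(\mathbf 1-\chi(s,z_s))\circ d\eta_s,\qquad z_0=0,$$

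until the solution leaves the domain.

Write $A=A_l^\pm(s,z_s)$. By Itô's formula the drift of $\operatorname{tr}A$ is

$$-\tau_l\operatorname{tr}A^2+\sum_i(1-\chi_i)^2\langle Au_{li},u_{li}\rangle\langle A^2u_{li},u_{li}\rangle .$$

If $\chi_i<1$, then $\langle Au_{li},u_{li}\rangle<\tau_l$. Also $\sum_i\langle A^2u_{li},u_{li}\rangle=\operatorname{tr}A^2$. So the drift is nonpositive, and each trace is a nonnegative local supermartingale.

The sum of the traces has compact sublevel sets in the domain. By the maximal inequality the solution therefore stays in the domain on all of $[0,1]$. Consequently $z_1\in\mathcal Z(\Gamma)$ and $E\operatorname{tr}A_l^\pm(s,z_s)\le r_l/\tau_l$. Writing $\chi(s)=\chi(s,z_s)$, we get

$$E\sum_i\chi_i(s)\le2\sum_lr_l/\tau_l^2.\tag{4.11}$$

By convexity, $\bar z(\eta_1):=E(z_1\mid\eta_1)\in\mathcal Z(\Gamma)$. Choose a Borel map $h$ into the compact dual ball of $N^\#$ such that $\langle h(\eta),\eta-\bar z(\eta)\rangle=N^\#(\eta-\bar z(\eta))$. Since $\eta_1-z_1=\int_0^1\chi(s)\circ d\eta_s$,

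$$E\,\delta(g,\Gamma)\le E\langle h(\eta_1),\eta_1-z_1\rangle=E\int_0^1\sum_i\chi_i(s)\,\partial_iQ_{1-s}h_i(\eta_s)\,ds .$$

For fixed $x$ and $\chi$, Gaussian integration by parts gives

$$\sum_i\chi_i\,\partial_iQ_{1-s}h_i(x)=(1-s)^{-1/2}E\big\langle h(x+(1-s)^{1/2}g),\ \chi\circ g\big\rangle\le(1-s)^{-1/2}EN^\#(\chi\circ g).$$

Now (4.5), (4.11) and Jensen's inequality yield (4.10).

*Step 4.* Integrate (4.8) with respect to the standard normal law of $\eta$. By (4.10), (4.7) and Jensen's inequality,

$$M\le C\Lambda+CM\Big(\Lambda^{-2}\sum_{l\ge0}(l+1)^42^{(2-q)l}\Big)^a\le C\Lambda+CM\Lambda^{-2a}.$$

Choose $\Lambda$, depending only on $a$, so that the last term is at most $M/2$. ∎

**PROPOSITION 4.2.** *If $N$ is $D$-small, then $W_N(\varepsilon,g)\le CDm^a$.*

*Proof.* We first treat the smoothed signs $\xi_i=\varepsilon_i+2^{-1/2}g_i$, which have variance $3/2$ and a density $p$. The Stein kernel $\vartheta(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$ is continuous and tends to $1/2$ as $|x|\to\infty$, so it is bounded. It satisfies $E\xi_i\psi(\xi_i)=E\vartheta(\xi_i)\psi'(\xi_i)$ for Lipschitz $\psi$, and in particular $E\vartheta(\xi_i)=3/2$. Hence

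$$\frac d{dt}EQ_{3(1-t)/2}\Phi(t^{1/2}\xi)=\frac12E\sum_i\big(\vartheta(\xi_i)-\tfrac32\big)\,\partial_i^2Q_{3(1-t)/2}\Phi(t^{1/2}\xi).$$

By (4.1) and (4.3),

$$W_N(\xi,(3/2)^{1/2}g)\le C\sigma(N).\tag{4.12}$$

Let $\omega(I)=W_{N_I}(\varepsilon_I,g_I)$, where a subscript means that the other coordinates are set to zero. Split $I$ into $A$ and $A'$, and pass through the laws of

$$\varepsilon_I,\qquad\varepsilon_{A'}+g_A,\qquad\varepsilon_{A'}+2^{-1/2}g_I,\qquad(3/2)^{1/2}g_{A'}+2^{-1/2}g_A,\qquad g_I .$$

Adding the same independent vector to both arguments does not increase $W_{N_I}$. So the first step costs at most $\omega(A)$. The second and fourth are bounded by (4.4), and the third by (4.12) on $A'$. This gives

$$\omega(I)\le\omega(A)+3N_I^\#(1_A-\tfrac12\mathbf 1)+C\sigma(N_{A'}).$$

Average over a uniformly distributed $A\subset I$. By (4.3) and Proposition 4.1, $\omega(I)\le E\omega(A)+CD|I|^a$. Since $E|A|^a\le2^{-a}|I|^a$, the maximum $M'$ of $\omega(I)/|I|^a$ satisfies $M'\le2^{-a}M'+CD$. ∎

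Put $\lambda(N):=\sigma(N)+W_N(\varepsilon,g)$. We have shown that $\lambda(N)\le CDm^a$ for $D$-small $N$. For any partition of the indices into blocks $I$,

$$\lambda(N)\le\sum_I\lambda(N_I).\tag{4.13}$$

This follows from (4.2) and from replacing the signs one block at a time.

## 5. Proof of Theorem 2.3

The distance $W$ is the increasing limit of the distances for finite subclasses. Indeed, the couplings of two laws on $\mathbb R^{\mathscr F}$ form a weakly compact set, and the costs for finite subclasses are continuous and increase to $\|x-y\|$. So it suffices to prove the upper bounds for finite $\mathscr F$.

By Kantorovich duality, $W$ is then a supremum over Lipschitz functions. In particular, it is convex under mixtures. The random distances below are measurable, being suprema of continuous functions of the $Z_i$.

Let $N^{(n)}(c)=\|\sum_{i\le n}c_iZ_i\|$ and $\lambda_n=E\lambda(N^{(n)})$.

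**LEMMA 5.1.** *For a finite class of integrable functions,*

$$e_n:=E\,W(S_n,\gamma_n)\le C\sum_{j\ge0}2^{-j}\lambda_{2^jn}.$$

*If the functions are square integrable, then also $W(S_n,n^{1/2}B_P)\le C\sum_{j\ge0}2^{-j/2}\lambda_{2^jn}$.*

*Proof.* Write $c\gamma_n$ for the conditional law of $cG_n$. By (4.4), with $N=N^{(2n)}$,

$$W(\gamma_n,2^{-1/2}\gamma_{2n})\le\tfrac12N^\#(\mathbf 1,-\mathbf 1),$$

where each half of the vector has length $n$. Interchanging $Z_i$ and $Z_{n+i}$ according to independent signs shows that the right side has the same mean as $\frac12N^\#(\varepsilon,-\varepsilon)$. Thus, by (4.2) and (4.3),

$$E\,W(\gamma_n,2^{-1/2}\gamma_{2n})\le C\lambda_n.\tag{5.1}$$

The same applies to $Z_{n+1},\ldots,Z_{2n}$ in place of $Z_1,\ldots,Z_n$. Hence, if primes refer to an independent sample,

$$E\,W(\gamma_n,\gamma_n')\le C\lambda_n.\tag{5.2}$$

Select one observation at random from each pair $X_{2i-1},X_{2i}$. This shows that $S_n$ has the law of

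$$\tfrac12S_{2n}+\tfrac12\sum_{i\le n}\varepsilon_iZ_i .$$

Condition on both samples. Replace the signs by normal variables, and then replace the law $\gamma_n$ by $\gamma'_n$. By (5.2), the mean cost is at most $C\lambda_n$. Given the primed sample, we have arrived at the sum of $\frac12S_{2n}$ and an independent process with law $2^{-1/2}\gamma_n'$.

Next replace the law of $\frac12S_{2n}$ by $\frac12\gamma'_{2n}$, and this by $2^{-1/2}\gamma_n'$. By (5.1), the mean cost is at most $\frac12e_{2n}+C\lambda_n$. The convolution of $2^{-1/2}\gamma_n'$ with itself is $\gamma_n'$. Therefore

$$e_n\le C\lambda_n+\tfrac12e_{2n}.$$

By the law of large numbers in $L_1$, $e_n\le E\|S_n\|+E\|G_n\|=o(n)$. Iteration gives the first assertion.

For the second, the covariance of $2^{-j/2}\gamma_{2^jn}$ tends almost surely to that of $n^{1/2}B_P$. Summing (5.1) along $n,2n,4n,\ldots$ gives $E\,W(\gamma_n,n^{1/2}B_P)\le C\sum_j2^{-j/2}\lambda_{2^jn}$. Add this to the bound for $e_n$. ∎

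*Proof of (2.1) and (2.2).* For any points $x_1,\ldots,x_n$, the seminorm $c\mapsto\sup_f|\sum c_if(x_i)|$ is $n^{-a}\hat\ell_n$-balanced. Lemmas 3.1 and 3.2 give $d_n\le C\hat\ell_n$, and $\ell_n\le d_n$ is obvious. The seminorm $N^{(n)}$ is at most the sum of two seminorms of this form. By Lemma 3.1 and Propositions 4.1 and 4.2, $\lambda_n\le C\hat\ell_n\le C\hat d_n$. Lemma 5.1 now gives (2.1).

*Proof of the last assertion.* Take points $x_1,\ldots,x_k$, $2\le k\le n$, and let $P=k^{-1}\sum\delta_{x_i}$. Then $S_n(f)=\sum_i(\nu_i-n/k)f(x_i)$ with a multinomial vector $\nu$.

Take ten independent copies $(\nu^r,G^r)$ of the assumed construction. The processes

$$2(G^1-G^2)\qquad\text{and}\qquad G^3+\cdots+G^6-G^7-\cdots-G^{10}$$

are centred Gaussian with the same covariance. We may therefore change the joint law of the first two copies and the last eight, keeping the law of each group, so that these two processes coincide. Put

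$$c=\nu^3+\cdots+\nu^6-\nu^7-\cdots-\nu^{10}-2(\nu^1-\nu^2).$$

With probability at least $3/4$ we then have $\sup_f|\sum_ic_if(x_i)|\le12t$.

The integer $c_i$ has the parity of $\nu^3_i+\cdots+\nu_i^{10}$, which is binomial with parameters $8n$ and $1/k$. It is odd with probability $\frac12(1-(1-2/k)^{8n})\ge0.49$. Hence, with probability at least $(0.49-0.25)/0.75=0.32$, at least $k/4$ of the $c_i$ are odd.

The two events intersect. So some $c$ has $\sum|c_i|\ge k/4$ and $\sup_f|\sum c_if(x_i)|\le12t$. Rescaling gives $\ell_k\le48t$, and (2.3) follows by Markov's inequality. ∎

## 6. Vapnik–Červonenkis classes

Suppose that a class of sets cuts at most $Am^v$ subsets out of any $m$ points, where $v>1$. Matoušek [15] proved that then

$$d_n\le C(A,v)\,n^{1/2-1/(2v)}.\tag{6.1}$$

The half-spaces of $\mathbb R^v$, $v\ge2$, form such a class. For them this order is attained, by a theorem of Alexander [1]. The half-spaces with rational coefficients cut out the same subsets of finite sets.

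Applying (2.1) with $a=1/2-1/(2v)$, and Theorem 2.2, we obtain the following.

**THEOREM 6.1.** *For every countable class of measurable sets as above, every $P$ and every $n$,*

$$W(\alpha_n,B_P)\le C(A,v)\,n^{-1/(2v)} .$$

*For the rational half-spaces of $\mathbb R^v$, $v\ge2$,*

$$\sup_PW(\alpha_n,B_P)\asymp\sup_P\inf_GW(\alpha_n,G)\asymp n^{-1/(2v)},$$

*where $G$ runs over all Gaussian processes.*

For half-spaces this removes from the bounds of [14] and [18] both the logarithmic factor and all assumptions on $P$.

## 7. Unbounded classes

Let $F$ be a finite measurable envelope of the countable class $\mathscr F$, and put $F^*(s)=\inf\{t\ge0:P(F>t)\le s\}$. Suppose that, for some $A$, some $0<a<1$, and all finite sequences of points,

$$\min_{\varepsilon_i=\pm1}\ \sup_{f\in\mathscr F}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|\le Am^a\max_{i\le m}F(x_i).\tag{7.1}$$

**THEOREM 7.1.** *Assume (7.1), and let $\varphi$ be regularly varying with index $b\in(a,1)$. If $F^*(1/n)=o(\varphi(n))$, then $E\,W(S_n,\gamma_n)=o(\varphi(n))$.*

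*Proof.* The envelope is integrable, since $b<1$. Let $Y_1\ge\cdots\ge Y_n$ be the ordered values of $\max(F(X_{2i-1}),F(X_{2i}))$, $i\le n$. Group the indices whose ranks lie in $[2^j,2^{j+1})$. By Lemma 3.1, the restriction of $N^{(n)}$ to this block is $CAY_{2^j}$-small, for every finite subclass.

Choose $p$ with $1/b<p<1/a$, and note that $Y_k\le k^{-1/p}(\sum_iY_i^p)^{1/p}$. By (4.13), with constants independent of $n$ and of the subclass,

$$\lambda(N^{(n)})\le C\sum_{2^j\le n}2^{ja}Y_{2^j}\le C\Big(\sum_{i\le2n}F(X_i)^p\Big)^{1/p}.$$

Represent $F(X_i)$ in law as $F^*(U_i)$ with uniform $U_i$, and separate the terms with $U_i\le1/n$. This gives

$$\lambda_n\le C\Big(n\int_{1/n}^1F^*(s)^p\,ds\Big)^{1/p}+Cn\int_0^{1/n}F^*(s)\,ds .$$

As $bp>1$ and $b<1$, the right side is $o(\varphi(n))$ by Karamata's theorem. Apply Lemma 5.1 and Potter's bounds. ∎

*Remark 7.1.* For a countable class $\mathscr L$ as in Theorem A, alternating signs give (7.1) for every $a\in(0,1)$. By monotonicity $F\le F(s)+F(1-s)$ on $[s,1-s]$, so that $F^*(1/n)=o(n^{1/2}L(1/n))$. Thus Theorem 7.1 gives the rate of Theorem A, in the mean, with $\gamma_n$ in place of the truncated bridge.

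The same rate holds under the same condition on $F^*$, on any sample space, whenever the level sets $\{f>t\}$ form a Vapnik–Červonenkis class. Indeed, for $|f|\le M$ we have $f=\int_{-M}^M1_{\{f>t\}}\,dt-M$, and (6.1) gives (7.1) with some $a<1/2$. This covers countable classes of monotone functions of arbitrary linear forms on $\mathbb R^v$. It also covers the multivariate moment generating functions $e^{\langle t,x\rangle}$ and Hall functions $|\langle\theta,x\rangle+t|^p$ with countably many parameter values.

## 8. A class of Haar series

Let $h_{jk}$, $j\ge1$, $1\le k\le2^j$, be the Haar functions on $[0,1)$, taking the values $\pm1$ on the two halves of the $k$th dyadic interval of length $2^{-j}$. Let $\mathscr F$ consist of the finite sums

$$\frac12\sum_jj^{-1}2^{-j/2}\sum_kc_{jk}h_{jk},\qquad c_{jk}\in\{-1,0,1\}.$$

These functions are bounded by $1$. Alternating signs on at most $n$ ordered points give

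$$\sum_k\Big|\sum_i\varepsilon_ih_{jk}(x_i)\Big|\le\min(n,2^{j+1}),$$

whence $d_n=O(n^{1/2}/\log n)$. Placing one point in each dyadic interval of length $2^{-j}$, where $2^j\le n<2^{j+1}$, gives the reverse bound.

For uniform $P$, on the other hand, the variables $g_{jk}=2^{j/2}B_P(h_{jk})$ are independent and standard normal. Therefore

$$\|B_P\|=\frac12\sum_jj^{-1}2^{-j}\sum_k|g_{jk}|=\infty\qquad\text{almost surely}.$$

Together with Theorem 2.2 this proves the following.

**THEOREM 8.1.** *The class above is not pregaussian, and hence not Donsker, for the uniform distribution. Nevertheless, $\sup_P\inf_GW(\alpha_n,G)\asymp1/\log n$.*
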